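# How Far Can Sliding Window Attention Reason?

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer with $\ell$ layers of sliding window attention (SWA) and window size $W$ can be influenced by the last $W\ell$ tokens. We determine how much of this range it can use when it must chain lookups, each result telling it where to look next. Suppose that every cache entry holds $c$ tokens' worth of bits and that attention outputs suffer a small interference. For wide windows, we prove that the longest total look-back distance the best weights can guarantee is $(2+o(1))\,cW\ell/H_\ell$, where $H_\ell$ is the $\ell$-th harmonic number. The constant 2 is the same for every accuracy cutoff strictly between 0 and 1, and becomes 1 when the error must vanish. The smallest cache that recovers the full range $W\ell$ with vanishing error holds on average between $W(H_\ell-1)$ and $WH_\ell$ tokens per layer. Our lower bounds allow any hidden dimension, any MLPs, and any encoding of the context in the cache. They follow from a structure theorem: every such transformer follows a chain one hop at a time.

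## 1 Introduction

Sliding window attention keeps the key–value cache of a language model bounded by letting each token read only its $W$ predecessors (Beltagy et al., 2020; Jiang et al., 2023). Depth is meant to make up for the restriction, since $\ell$ layers can relay information over $W\ell$ positions.

Anonymous (2026) argue that interference between tokens reduces this range to $WH_\ell$. They derive the formula from statistical assumptions on the relayed signal and measure it on pretrained models. They also construct weights that copy a token across the whole distance $W\ell$. Their formula therefore does not bound the architecture itself, and one may ask whether any limit below $W\ell$ holds for all weights.

We show that there is such a limit as soon as lookups are chained, and we find it with its leading constant. Charge each lookup its distance from the last token, rounded up to whole windows. If a cache entry is the size of one token, the longest total distance that SWA can guarantee with 50% accuracy is $(2+o(1))\,W\ell/H_\ell$. The harmonic number does govern SWA, but it divides the receptive field. The argument is organized as follows.

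- Section 2 defines the architecture, the task and the reasoning horizon.
- Section 3 explains informally where the harmonic number comes from.
- Section 4 constructs transformers that attain the formula.
- Section 5 proves that no weights do better.
- Section 6 determines, within a factor 3, the depth needed per lookup for any distribution of distances.

### 1.1 Related Work

**The range of sliding window attention.** Anonymous (2026) study the cramming horizon, the longest text that a soft prompt can force a model to generate. We take from them the question, the treatment of interference as additive noise, and the relay along residue classes of positions. Our horizon is a different quantity, so our results do not conflict with their measurements. Deng et al. (2026) estimate the effective receptive field in an averaging model, and Cooper et al. (2026) prove lower bounds from the receptive field itself. Receptive-field arguments give nothing once $W\ell$ exceeds the context length, and counting arguments give nothing once the cache can hold the context. At our threshold the cache could hold the context about $H_\ell/2$ times.

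**Lower bounds for chained lookups.** Sanford et al. (2024) give conditional depth bounds for multi-hop retrieval, and Chen et al. (2025) give an unconditional depth hierarchy for decoders with full attention. Haris & Onak (2025) bound the memory needed to compute attention. Wang (2026) studies depth against cache size when tokens are evicted, Xie et al. (2026) treat caches frozen before any mixing, and Ding (2026) treats top-$k$ attention. In our setting the cache may be an arbitrary function of the context, and the query is short enough to fit in a single message. The usual reductions to communication complexity are then vacuous.

**Data structures and broadcasting.** Our main proof adapts cell sampling (Panigrahy et al., 2010; Larsen, 2012). It also uses the separation of heavy and light probes from the theory of locally decodable codes (Katz & Trevisan, 2000; Gur & Lachish, 2021), and Maurey's sampling argument (Pisier, 1981). The schedules come from harmonic broadcasting (Juhn & Tseng, 1997), proved optimal for video delivery by Engebretsen & Sudan (2006), and from the square-root rule of Ammar & Wong (1985). Lemma 10 is a variant of entropy inequalities of Albanese et al. (1996) and Jiang et al. (2014). Our contribution is to prove that arbitrary transformers obey these broadcast laws, even though the model itself controls when each lookup starts.

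### 1.2 Notations

We write $[k]=\{1,\dots,k\}$ and $H_k=\sum_{j\le k}1/j$. For integers $a\le a'$, the interval $(a,a']$ is $\{a+1,\dots,a'\}$. Norms are Euclidean, $\log$ is binary, and $\mathrm{Ent}$ is Shannon entropy.

The context has $N=kW$ tokens from a finite alphabet $\Sigma$ with $|\Sigma|\ge N$, and $b=\log|\Sigma|$. A *model* is a sequence of transformers indexed by $W\to\infty$. Along this sequence we fix $k$, the depth, the number of heads, the number of lookups and the numbers $c_r$ below. Limits in $\ell$, $B$ or $L$ are taken afterwards.

## 2 The Architecture and the Task

### 2.1 Sliding Window Transformers

**Definition 1 (Sliding window transformer).** In layer $r\in[\ell]$, position $t$ computes from its hidden state a *cache entry* in $\Sigma^{c_r}$. Each head computes a query $\mathbf q_t$ from the hidden state, and a key $\mathbf k_t$ and a value $\mathbf v_t$ from the entry, with $\|\mathbf v_t\|\le1$. It returns

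$$\mathbf y_t=\sum_{t'=\max(1,t-W)}^{t}w_{tt'}\mathbf v_{t'}+\mathbf e_t,\qquad w_{tt'}\propto\exp(\mathbf q_t^\top\mathbf k_{t'}),$$

where $\mathbf e_t$ is the interference. The next hidden state is a function of the current one and of the head outputs. The answer is a function of the final hidden state at the last position.

All these maps are arbitrary measurable functions and may depend on $r$ and $t$. All dimensions are arbitrary. The *cache size* is $S=\sum_r c_r$, so that the cache holds $SW$ tokens. The model has *cache ratio* $c$ if every $c_r$ equals $c$.

**Definition 2 (Interference).** We work in either of two regimes.

- *Bounded.* Fix $0<\delta\le1/4$. An input is answered correctly if the answer is right for all interferences of norm at most $\delta$.
- *Gaussian.* The interferences are independent with law $\mathcal N(\mathbf 0,\sigma^2\mathbf I)$, where $K_0b\le\sigma^{-2}=o(\log^2N)$ and $K_0$ is a large absolute constant.

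The conditions $\delta\le1/4$ and $K_0b\le\sigma^{-2}$ are needed only for the constructions. For $\Sigma=\mathbb Z_N$, the Gaussian regime covers a large constant signal-to-noise ratio per coordinate in dimension $\Theta(\log N)$.

**Remark 3.** Some limit on precision is necessary. With exact real arithmetic, a uniform head can pack its whole window into one number. The last token then learns the entire receptive field as it is relayed past, and can follow any chain inside it.

### 2.2 The Lookup Task

**Definition 4 (Chained lookups).** The context is a table $X$ of $N$ independent uniform tokens. The token $X(p)$ with *address* $p\in\{0,\dots,N-1\}$ sits at position $N-p$. Position $N+1$ holds a query $(p_1,g_2,\dots,g_L)$, where each *link* $g_i$ maps tokens to addresses. The chain is defined by $p_{i+1}=g_{i+1}(X(p_i))$, and the correct answer is $X(p_L)$.

Links come from a distribution $\mathcal G$ under which each $g(x)$ is uniform and $\Pr[g(x)=g(x')]\le1/N$ for $x\ne x'$. To draw a query, we first draw the addresses, independently of $X$. We then draw each $g_{i+1}$ from $\mathcal G$ conditioned on $g_{i+1}(X(p_i))=p_{i+1}$.

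The basic example is $\Sigma=\mathbb Z_N$ with links $g(x)=x+\text{offset}$. For wider tokens, any pairwise independent hash family will do.

**Definition 5 (Reasoning horizon).** *Zone* $j\in[k]$ is the set of addresses $\{(j-1)W,\dots,jW-1\}$. A query has *type* $(j_1,\dots,j_L)$ if its addresses are independent and $p_i$ is uniform in zone $j_i$. The *length* of the type is $j_1+\dots+j_L$.

A model *reaches $B$ windows with accuracy $\alpha$* if, for $k=B$, it is correct with probability at least $\alpha-o(1)$ on every type of length at most $B$. The *reasoning horizon* $R_\alpha$ is $W$ times the largest $B$ reached with accuracy $\alpha$ by an $\ell$-layer model of cache ratio $c$.

## 3 An Intuitive View of Chained Lookups

The last token reads only the cache of its own window, and that cache is written before the query is known. With $c=1$ it can display one zone per layer. The stack of layers therefore behaves like a broadcast, in which the query waits until the zone it needs is on display.

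Displaying zones $1,2,\dots,\ell$ in turn serves any single lookup in the receptive field. It already fails on two consecutive lookups in zone 1. If a lookup in zone $j$ is to take at most $j$ steps whenever it is issued, zone $j$ has to come back every $j$ steps:

| Step | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Zones displayed | 1 | 1, 2 | 1, 3 | 1, 2, 4 | 1, 5 | 1, 2, 3, 6 |

**Where the formula comes from.** Zone $j$ is displayed at rate $1/j$, so $B$ steps contain about $BH_B$ displays. A model has room for $c\ell$ displays, which suggests $B\approx c\ell/H_\ell$. If occasional failures are allowed, only the mean wait matters. The mean wait is half a period, which gains a factor 2.

This reasoning assumes a great deal. A cache could hold coded mixtures of zones or precomputed pieces of chains. A head could average many entries, and the last token might never identify the intermediate addresses. Section 5 shows that none of this improves the leading term.

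## 4 Every Causal Schedule Can Be Run by a Sliding Window Transformer

**Definition 6 (Schedule).** A *schedule* is a sequence $J=(J_1,\dots,J_\ell)$ of subsets of $[k]$ with $|J_r|\le c_r$. It is *causal* if each zone $j\ge2$ appears only strictly after zone $j-1$ has first appeared.

Any schedule becomes causal when prefixed with $\{1\},\{2\},\dots,\{k\}$.

**Theorem 7 (Running a schedule).** *Let $\mathcal J$ be a distribution on causal schedules, and let $J^1,J^2,\dots$ be independent samples from it. There is a model whose accuracy on every type $(j_1,\dots,j_L)$ is at least*

$$\Pr\big[\exists\, r_1<\dots<r_L:\ j_i\in J^i_{r_i}\text{ for all } i\big]-o(1).$$

*Sketch of Proof.* Positions that agree modulo $W$ form a lane and relay tokens to one another. Each lane follows its own schedule. Successive lookups fall in independent lanes, so they see independent schedules. □

**Proposition 8 (Harmonic schedules).** *Fix $c\ge1$.*

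*(a) $B$ windows can be reached with accuracy 1 using cache ratio $c$ and at most $BH_B/c+B$ layers. They can also be reached with accuracy 1 using $B$ layers and cache size $S\le BH_B$.*

*(b) For $\alpha<1$, $B$ windows can be reached with accuracy $\alpha$ using cache ratio $c$ and $(1+o(1))BH_B/(2c)$ layers, as $B\to\infty$.*

Both results are proved in Appendix A.

## 5 From the Intuition to a Lower Bound

### 5.1 Transformers Proceed Hop by Hop

Let $T_r$ denote the layer-$r$ entries of the table positions visible from position $N+1$, and let $T_I=(T_r)_{r\in I}$. In the bounded regime we set the interference at table positions to zero. In the Gaussian regime we condition on it, and all estimates will be uniform in its value. By causality, each $T_r$ is then a function of $X$.

A *list decoder* consists of:

- a *hint* $Z=Z(X)$ of $o(Nb)$ bits;
- for every nonempty interval $I$ of layers and every address $p$, a list of $N^{o(1)}$ tokens that is determined by $(Z,T_I,p)$ and can only grow when $I$ grows.

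Write $\mathrm{Dec}(I)$ for the set of addresses $p$ whose list contains $X(p)$, and put $\mathrm{Dec}(\emptyset)=\emptyset$. These are the addresses that the layers in $I$ display, in whatever encoding. The *completion times* of a chain are $\tau_0=0$ and

$$\tau_i=\min\big\{r\in(\tau_{i-1},\ell]:\ p_i\in\mathrm{Dec}((\tau_{i-1},r])\big\},$$

with $\tau_i=\infty$ if there is no such $r$.

**Theorem 9 (Hop by hop).** *For every model and every $L$ there is a list decoder such that, for independent uniform addresses,*

$$\Pr[\text{the answer is correct and }\tau_L=\infty]=o(1).$$

A correct answer thus requires $L$ disjoint consecutive blocks of layers that display the $L$ addresses in the right order. The conclusion extends to every type and every mixture of types, since these have density at most $k^L$ with respect to uniform addresses.

*Sketch of Proof.* Because of the interference, a head can be imitated from $o(\log N)$ entries sampled from its attention weights. Call an entry specific to hop $i$ if it is often sampled given the value of $p_i$, and if this holds for few other addresses. Suppose that no entry specific to hop $i$ is sampled up to layer $a$, and that one specific to hop $i+1$ is sampled by layer $a'+1$. The first $a$ layers can then be imitated, with probability $N^{-o(1)}$, from a small part of the cache, which we put in the hint. Given also $T_{(a,a']}$, we can continue until the entry specific to hop $i+1$ appears. That entry nearly identifies $p_{i+1}$, and hence $X(p_i)$. □

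The full proof is in Appendix B.

### 5.2 Proving the $W\ell/H_\ell$ Formula

Let $u_j(I)$ be the fraction of zone $j$ that lies in $\mathrm{Dec}(I)$. The next lemma says that display rates add up to at most the cache size, whatever the encoding and however time is measured.

**Lemma 10 (Cache inequality).** *Fix a list decoder. For all tables outside a set of probability $o(1)$, the following holds uniformly in the reals $x_1\le\dots\le x_\ell$ and $m_1,\dots,m_k>0$. With $I(y,m)=\{r\in[\ell]:y<x_r\le y+m\}$,*

$$\sum_{j=1}^k\frac1{m_j}\int_{\mathbb R}u_j\big(I(y,m_j)\big)\,dy\le S+o(1).\tag{1}$$

**Theorem 11 (Cache lower bounds).**

*(a) Let the zones $j_1,\dots,j_L$ be independent with law $\pi$ on $[k]$, and let $\alpha>0$. A model with accuracy at least $\alpha-o(1)$ on such queries has*

$$\sqrt{2S}\ \ge\ \sqrt L\,\sum_{j}\sqrt{\pi_j}-\sqrt{k/\alpha}.$$

*(b) A model that reaches $B$ windows with accuracy 1 has $S\ge(B+1)H_B-B$.*

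*Sketch of Proof.* A model may arrange for its lookups to start at favourable layers. For (a), we let $x_r$ be the mean number of lookups that a successful chain has started before layer $r$. On this clock, starting times are uniform and the mean wait is at most 1, so (1) applies. For (b), we use a clock set by the slowest chain of each length. □

Both statements are proved in Appendix C. They give our main result.

**Theorem 12 (Harmonic reasoning horizon).** *Fix $c\ge1$. As $\ell\to\infty$,*

$$\boxed{R_\alpha=(2+o(1))\,\frac{cW\ell}{H_\ell}\quad(0<\alpha<1),\qquad R_1=(1+o(1))\,\frac{cW\ell}{H_\ell}.}$$

*Proof.* Proposition 8 shows that these horizons are attained. Theorem 11(b), with $S=c\ell$, shows that $R_1$ is no larger.

Suppose now that $B$ windows are reached with accuracy $\alpha\in(0,1)$, where $B$ is large. Put

$$\zeta=\sum_{j\le B}j^{-2},\qquad \pi_j=\frac1{\zeta j^2},\qquad \varepsilon=H_B^{-1/3},\qquad L=\Big\lfloor\frac{(1-\varepsilon)\zeta B}{H_B}\Big\rfloor.$$

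The length of a type drawn from $\pi^{\otimes L}$ has mean at most $(1-\varepsilon)B$ and variance at most $LB/\zeta\le B^2/H_B$. By Chebyshev's inequality it exceeds $B$ with probability at most $\varepsilon$. The accuracy on this mixture is therefore at least $\alpha(1-\varepsilon)-o(1)$. Since $\sum_j\sqrt{\pi_j}=H_B/\sqrt\zeta$, Theorem 11(a) gives

$$\sqrt{2c\ell}\ge(1-o(1))\sqrt{BH_B}-O\big(\sqrt{B/\alpha}\big)\qquad(B\to\infty).$$

Hence $BH_B\le(2+o(1))c\ell$, which implies $B\le(2+o(1))c\ell/H_\ell$. □

Taking $B=\ell$ in Proposition 8(a) and Theorem 11(b) gives the quantity $WH_\ell$ an exact meaning.

**Corollary 13 (The price of the full receptive field).** *Among $\ell$-layer models that reach $\ell$ windows with accuracy 1, the least average number of cached tokens per layer lies between $W(H_\ell-1)$ and $WH_\ell$.*

**Remark 14.** The lower bounds use only that the entries visible to the last token are functions of $X$ and hold $SW$ tokens in total. They therefore apply to any fixed causal mask, including global layers, dilated windows and attention sinks. No such architecture reaches $B$ windows with asymptotically less cache than plain SWA. Full attention with cache ratio 1 needs $S\ge B^2$, since Theorem 9 requires $B$ layers for the type $(1,\dots,1)$ and each layer caches $B$ windows.

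## 6 Arbitrary Distributions of Distances

The same bounds give the depth needed when most lookups are near and a few are far.

**Theorem 15 (Square-root law).** *Fix $c\ge1$, $\alpha\in(0,1)$ and a law $\pi$ on $[k]$, and put $\Pi=(\sum_j\sqrt{\pi_j})^2$. Let $\ell^*(L)$ be the least depth at which cache ratio $c$ achieves accuracy $\alpha$ on $L$ lookups with independent zones of law $\pi$. As $L\to\infty$,*

$$\max\Big(1,\frac{\Pi}{2c}\Big)-o(1)\ \le\ \frac{\ell^*(L)}{L}\ \le\ 1+\frac\Pi c+o(1).$$

*Proof.* Theorem 9 gives $\ell\ge L$, and Theorem 11(a) gives the other lower bound.

For the upper bound, start with the causal prefix. Then let each layer display $c$ independent zones with law $q_j=\sqrt{\pi_j/\Pi}$. The wait for zone $j$ is geometric with mean $1/(1-(1-q_j)^c)\le1+1/(cq_j)$. Averaging over $\pi$ gives $1+\Pi/c$. Theorem 7 and the law of large numbers conclude. □

For a power law $\pi_j\propto j^{-a}$ and fixed $c$, the number of layers per lookup has the following order in $k=N/W$.

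| Exponent | $0\le a<1$ | $a=1$ | $1<a<2$ | $a=2$ | $a>2$ |
|---|---|---|---|---|---|
| Layers per lookup | $k$ | $k/H_k$ | $k^{2-a}$ | $H_k^2$ | $1$ |

Full attention needs one layer per lookup. SWA stays within a constant factor of this, uniformly in $k$, exactly when $a>2$.

## 7 Conclusion

For chained lookups, the usable range of SWA is its receptive field multiplied by $2c/H_\ell$, or by $c/H_\ell$ if errors must vanish. No choice of weights, hidden dimension or cache encoding improves on this.

The results are asymptotic. The window grows first and our error terms decay slowly, so we make no numerical claim about deployed models. The proof also needs interference. It does not cover noiseless attention with deterministic rounding, or Gaussian interference with $\sigma^{-2}$ of order $\log^2N$ or more. Those cases remain open.

## A Proofs of Section 4

### A.1 Proof of Theorem 7

**Reading one entry.** By the Gilbert–Varshamov bound, $\Sigma$ has a binary code of length $O(b)$ and relative distance $1/4$. Written with signs and rescaled, it assigns to the tokens unit vectors at pairwise distance at least 1. We use one head for each component of the entry, with the codeword of that component as its value.

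The key of a position is its binary expansion written with signs. To read a given position, use $\ln N$ times its key as the query. Every other score is lower by at least $2\ln N$, so the noiseless output is within $O(1/N)$ of the desired codeword. Nearest-codeword decoding then succeeds whenever the interference has norm at most $1/4$.

In the Gaussian regime with $K_0$ large, an interference exceeds this norm with probability at most $2^{-2b}\le N^{-2}$. There are $O(N)$ head outputs, so all are decoded correctly with probability $1-o(1)$.

**The relay.** Table position $t$ belongs to lane $(N-t)\bmod W$. Assign a schedule to each lane, in proportions that tend to $\mathcal J$. Call the input token at position $t-(j-1)W$ the *$j$-th token of $t$*, using a dummy if that position does not exist.

In layer $r$, position $t$ writes in its entry its $j$-th token for each $j$ in the set $J_r$ of its lane. It reads the entry of position $t-W$, which lies in the same lane. It thereby learns its own $(j+1)$-th tokens and keeps them in its hidden state. Because the schedule is causal, every token is learned before it has to be written.

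**The query.** The last position keeps the current address $p=(j-1)W+v$, where $0\le v<W$. If the schedule of lane $v$ displays $j$ in the current layer, it reads position $N-v$, whose $j$-th token is $X(p)$. It then applies the next link, or records the answer if none is left. For a fixed type the lanes of the $L$ addresses are independent and uniform, which gives the stated accuracy. □

### A.2 Proof of Proposition 8

We describe schedules in *steps*. A step that displays $d$ zones can be split into $\lceil d/c\rceil$ layers of cache ratio $c$. Unused layers are left idle.

**(a)** In step $v\in[B]$, display the divisors of $v$. Zone $j$ first appears in step $j$, so the schedule is causal. Any $j$ consecutive steps display zone $j$, so every type of length at most $B$ is completed. The number of displays is $\sum_j\lfloor B/j\rfloor\le BH_B$. Splitting the steps gives the first claim, and using one layer per step gives the second.

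**(b)** Fix a large integer $K$ and let $B\ge K^3$. Call the zones $j\le K^2$ *near*. Split the others into consecutive groups, where a group starting at zone $j$ has

$$\big\lfloor 2\min(j,B/K)/K\big\rfloor-1$$

members. The last group may be smaller. While $j\le B/K$, each starting point is at least $1+2/K-2/K^2$ times the previous one. At most $K^2+1$ groups start later. The number of groups is therefore at most $(1+O(1/K))\frac K2\ln B+O(K^2)$.

After the causal prefix, run $\lceil(1+K^{-1/3})B\rceil$ steps. Every step displays all near zones. Every $K$-th step also displays one zone from each group, cycling through the group from a uniformly random phase. The number of displays in a step does not depend on the phases, so all lanes split their steps into layers in the same way. The total depth is

$$\big(1+O(K^{-1/3})\big)\frac{B\ln B}{2c}+O_K(B).$$

A near lookup takes one step. A lookup in a group of size $d$ takes at most $K\xi$ steps, where $\xi$ is uniform on $[d]$ given the earlier lookups. By the choice of group sizes, the waits are thus dominated by independent variables $Y_i$ with $\mathbb EY_i\le j_i$ and $0\le Y_i\le2B/K$.

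For a type of length at most $B$, their sum has mean at most $B$ and variance at most $2B^2/K$. By Chebyshev's inequality the chain is unfinished with probability at most $2K^{-1/3}$. Let $B\to\infty$ and then $K\to\infty$. □

## B Proof of Theorem 9

### B.1 Runs and Witnesses

A *cell* is a pair consisting of a layer and a position visible from $N+1$. The content of a table cell is its cache entry. The cells of position $N+1$ have empty content, since the last token computes its own entries. There are $O(N)$ cells, and the name and content of each take $O(b)$ bits.

Let $n_h$ be the number of heads per layer. Put $P=\max(\log N,\sigma^{-2})$ in the Gaussian regime and $P=\log N$ in the bounded regime. Define

$$s=\lceil\sqrt P\rceil,\quad n=\ell n_hs,\quad \eta=\Big(\frac s{\log N}\Big)^{1/3},\quad \theta=\frac{\eta^{n+3}}n,\quad \rho=\frac{\eta\theta}n,\quad \lambda=\frac s{\eta^2}.$$

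Then $s\to\infty$ and $\eta\to0$. Moreover $n\log(1/\eta)=O(s/\eta)=o(\log N)$ and $\lambda=\eta\log N$. Hence $\eta^n$, $\theta$, $\rho$ and $e^{-\lambda}$ are all $N^{-o(1)}$.

Fix $X$. A *run* draws a query with uniform addresses and computes the last position layer by layer. For each head it also draws $s$ independent cells, called *witnesses*, from the attention weights. A run thus has $n$ witness slots. Let $\boldsymbol\mu$ be the noiseless output of a head and $\hat{\boldsymbol\mu}$ the average value of its witnesses. Since values have norm at most 1,

$$\mathbb E\|\boldsymbol\mu-\hat{\boldsymbol\mu}\|^2\le1/s\tag{2}$$

conditionally on the query and the earlier layers.

*In the bounded regime*, the run uses $\hat{\boldsymbol\mu}$ as the head output. By (2), all these outputs are legal perturbations except with probability $\ell n_h/(s\delta^2)=o(1)$. On an input that the model answers correctly, the run is therefore correct with probability $1-o(1)$, and it suffices to prove the theorem for runs. We put $\Lambda=0$.

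*In the Gaussian regime*, the run uses the true output $\mathbf y=\boldsymbol\mu+\mathbf e$. Let $\varphi$ be the density of $\mathbf e$, and define, summing over the heads of all layers,

$$\Lambda=\sum\Big|\ln\frac{\varphi(\mathbf y-\boldsymbol\mu)}{\varphi(\mathbf y-\hat{\boldsymbol\mu})}\Big|=\sum\Big|\frac{\|\boldsymbol\mu-\hat{\boldsymbol\mu}\|^2}{2\sigma^2}+\frac{\mathbf e^\top(\boldsymbol\mu-\hat{\boldsymbol\mu})}{\sigma^2}\Big|.$$

By (2), each term has mean at most $P/(2s)+\sqrt{P/s}=O(s)$. In both regimes, for every query and large $N$, Markov's inequality gives

$$\Pr[\Lambda>\lambda]=O(\eta^2)\le\eta/2.\tag{3}$$

Suppose that only some cells are *known*. A *restricted run* draws its witnesses from the softmax over the known cells of the layer, and aborts if there are none. It uses $\hat{\boldsymbol\mu}$ as the head output, adding fresh interference in the Gaussian regime. It can be carried out from the query and the known contents alone. A run *stopped at a slot* of layer $r$ consists of the layers before $r$ and the one witness in that slot.

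**Lemma 16 (Imitation).** *Fix a query. Consider a set of complete runs, or of runs stopped at a fixed slot, in which all witnesses are known and the terms of $\Lambda$ so far sum to at most $\lambda$. Its probability for the restricted run is at least $e^{-\lambda}$ times its probability for the true run.*

*Proof.* Compare the two densities factor by factor. Given the same earlier head outputs, the last token has the same hidden state in both runs. Restricting a softmax to a subset can only increase the probability of a cell in that subset. In the Gaussian regime, the product of the ratios of the output densities is at least $e^{-\lambda}$. □

### B.2 The Hint

A cell is *heavy for $(i,p)$* if, given $p_i=p$, it is a witness with probability at least $\theta$. At most $n/\theta$ cells are heavy for each pair. A cell is *popular* if it is heavy for more than $1/\rho$ pairs. There are at most $LNn\rho/\theta=L\eta N$ popular cells.

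Draw a set $C$ of cells and a set $A$ of addresses, including each cell with probability $\eta$ and each address with probability $\rho$, all independently. The hint $Z$ lists:

1. the popular cells and the cells of $C$, with their contents;
2. each $p\in A$ together with $X(p)$;
3. for each $p\in A$ and each $i$, the cells heavy for $(i,p)$, with their contents.

Its expected length is $O(b)\cdot(\eta N+\rho Nn/\theta)=O(\eta Nb)$.

In a run, a witness is *$i$-specific* if it is heavy for $(i,p_i)$ and is not popular. Let $\kappa_i$ be the first layer with an $i$-specific witness, or $\infty$ if there is none. For $0\le a\le a'\le\ell$, define the events

$$E(i,a,a')=\{\kappa_i>a,\ \kappa_{i+1}\le a'+1\}\qquad(i<L),$$

$$E(L,a,\ell)=\{\kappa_L>a,\ \text{the answer is correct}\}.$$

### B.3 The Lists

Fix one of these triples $(i,a,a')$ and an address $p$. The following randomized *guesser* knows the cells listed in $Z$ and all cells of the layers in $(a,a']$.

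1. Draw $g_{i+1},\dots,g_L$ from $\mathcal G$. Set $p_i=p$ and draw $p_1,\dots,p_{i-1}$ uniformly. Abort unless these $i-1$ addresses all lie in $A$.
2. Draw $g_2,\dots,g_i$ from their conditional laws. This needs only $X(p_1),\dots,X(p_{i-1})$, which are in $Z$.
3. If $i=L$, perform a complete restricted run and output its answer.
4. If $i<L$, choose a slot uniformly and perform the restricted run stopped there. Output a uniformly random $p'\in A$ such that the last witness is heavy for $(i+1,p')$. Abort if there is none.

Apart from the abort, steps 1 and 2 produce exactly the law of the query given $p_i=p$.

The guesser *hits* a token $x$ if it outputs $x$ in step 3, or if $g_{i+1}(x)=p'$ in step 4. The *raw list* consists of the tokens hit with probability at least

$$\gamma=\frac{\eta^{n+1}\rho^{L+1}e^{-\lambda}}{4n}=N^{-o(1)}.$$

It is determined by $Z$, $T_{(a,a']}$ and $p$. Two distinct tokens are hit together with probability at most $1/N$. If the list had $d=\lceil2/\gamma\rceil$ members, inclusion–exclusion would give $1\ge d\gamma-d^2/N$, which is false for large $N$. The list therefore has size $N^{o(1)}$.

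**Lemma 17 (Decoding).** *Fix $X$, a triple $(i,a,a')$ and an address $p$ with $\Pr[E(i,a,a')\mid p_i=p]\ge\eta$. For large $N$, the raw list contains $X(p)$ with probability at least $1-32\eta$ over $C$ and $A$.*

*Proof.* Let $\nu$ be the law of the run given $p_i=p$, restricted to $E(i,a,a')\cap\{\Lambda\le\lambda\}$. By (3), its mass is at least $\eta/2$.

For a run, let $U$ be the set of non-popular witnesses in layers up to $a$. Let $V=\{p_1,\dots,p_{i-1},p_{i+1}\}$, omitting $p_{i+1}$ if $i=L$. Call the run *lucky* if $U\subseteq C$ and $V\subseteq A$, and put

$$F=\int\mathbf 1[\text{lucky}]\,\eta^{-|U|}\rho^{-|V|}\,d\nu.$$

Over the choice of $C$ and $A$, we have $\mathbb EF\ge\eta/2$ and

$$\operatorname{Var}F=\iint\big(\eta^{-|U\cap U'|}\rho^{-|V\cap V'|}-1\big)\,d\nu\,d\nu.$$

Since $\kappa_i>a$, no cell of $U$ is heavy for $(i,p)$. The pairs of runs with $U\cap U'\ne\emptyset$ thus have mass at most $n\theta$. The addresses other than $p_i$ are uniform, so the pairs with $V\cap V'\ne\emptyset$ have mass at most $L^2/N$. Hence

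$$\operatorname{Var}F\le\eta^{-n}n\theta+\eta^{-n}\rho^{-L}L^2/N=\eta^3+N^{-1+o(1)}\le2\eta^3.$$

By Chebyshev's inequality, $F\ge\eta/4$ with probability at least $1-32\eta$. In that case the lucky runs have $\nu$-mass at least $\eta^{n+1}\rho^L/4$.

For a lucky run, step 1 does not abort. Its witnesses up to layer $a$ are popular or lie in $C$, so all its witnesses up to layer $a'$ are known. If $i=L$, Lemma 16 shows that $X(p)$ is hit with probability at least $\gamma$.

If $i<L$, classify the lucky runs by the first slot that holds an $(i+1)$-specific witness. This slot lies in a layer at most $a'+1$, and its witness is known because $p_{i+1}\in A$. Lemma 16 therefore applies to the runs stopped there. The guesser picks this slot with probability $1/n$. Since the witness is not popular, it then picks $p'=p_{i+1}=g_{i+1}(X(p))$ with probability at least $\rho$. Summing over slots, $X(p)$ is again hit with probability at least $\gamma$. □

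### B.4 Ordering the Hops

Call a run *bad* if some $E(i,a,a')$ occurs while the corresponding raw list for $p_i$ misses $X(p_i)$. For each triple, the addresses not covered by Lemma 17 contribute probability at most $\eta$. The others contribute at most $32\eta$ on average over $C$ and $A$. There are $O(1)$ triples. By Markov's inequality, for each $X$ we can fix $C$ and $A$ so that $Z$ has $O(\eta Nb)$ bits and a run is bad with probability $O(\eta)$. This defines $Z(X)$.

The list of a nonempty interval $I$ is the union of the raw lists over all triples with $(a,a']\subseteq I$. These lists form a list decoder.

Let $D_0$ be the set of addresses $p$ such that $X(p)$ lies in a raw list with $a=a'$. Such lists depend on $Z$ and $p$ alone. A table is determined by $Z$, the set $D_0$, the indices in these lists, and its tokens outside $D_0$. For fixed $\varepsilon>0$, the number of tables with $|D_0|\ge\varepsilon N$ is therefore at most

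$$2^{o(Nb)}\cdot2^N\cdot N^{o(N)}\cdot2^{(1-\varepsilon)Nb}=o(2^{Nb}).$$

So with probability $1-o(1)$ the run is not bad and no $p_i$ lies in $D_0$. Consider such a run.

We show by induction that $\kappa_i>\min(\tau_{i-1},\ell)$ for all $i\in[L]$. This holds for $i=1$. Assume it for $i$. Put $a=\min(\tau_{i-1},\ell)$, and put $a'=\tau_i-1$ if $\tau_i<\infty$ and $a'=\ell$ otherwise.

No raw list of $(a,a']$ for $p_i$ contains $X(p_i)$. This follows from $p_i\notin D_0$ if $a=a'$, and from the definition of $\tau_i$ if $a<a'$. For $i<L$, the event $E(i,a,a')$ therefore fails. Since $\kappa_i>a$, we get $\kappa_{i+1}>a'+1\ge\min(\tau_i,\ell)$, which completes the induction.

Finally take $i=L$ and suppose that $\tau_L=\infty$. The same reasoning shows that $E(L,a,\ell)$ fails although $\kappa_L>a$. The answer is therefore wrong. □

## C Proofs of Section 5.2

### C.1 Proof of Lemma 10

The *profile* of a table is the collection of all the numbers $u_j(I)$. It takes $N^{O(1)}$ values, so the profiles of probability below $2^{-N}$ have total probability $o(1)$. Fix any other profile and compute all entropies conditionally on it. Then $\mathrm{Ent}(X)\ge Nb-N$.

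Relabel the zones so that $m_1\le\dots\le m_k$, and let $X_j$ be the part of the table in zone $j$. Each $X_j$ has entropy at most $Wb$, so the chain rule gives $\mathrm{Ent}(X_j\mid X_{<j})\ge Wb-N$.

Given $T_I$, we can describe $X_j$ by the hint, the set of decoded addresses, their list indices, and the remaining tokens. Thus $\mathrm{Ent}(X_j\mid T_I)\le(1-u_j(I)+o(1))Wb$. By the symmetry of mutual information,

$$\mathrm{Ent}(T_I\mid X_{<j})-\mathrm{Ent}(T_I\mid X_{\le j})\ge(u_j(I)-o(1))\,Wb.\tag{4}$$

For $j\in[k+1]$ and $m>0$, define

$$\Phi_j(m)=\frac1{mWb}\int_{\mathbb R}\mathrm{Ent}\big(T_{I(y,m)}\mid X_{<j}\big)\,dy.$$

Expand the entropy by the chain rule, and substitute $z=x_r-y$ in the term of layer $r$. This gives

$$\Phi_j(m)=\frac1{mWb}\int_0^m\sum_{r=1}^\ell\mathrm{Ent}\big(T_r\ \big|\ X_{<j},\ (T_{r'}:r'<r,\ x_{r'}>x_r-z)\big)\,dz.$$

The integrand is at most $SWb$ and is nonincreasing in $z$. Hence $0\le\Phi_j\le S$, and $\Phi_j$ is nonincreasing in $m$.

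Now integrate (4) with $I=I(y,m_j)$ over the $y$ for which this interval is nonempty, a set of measure at most $\ell m_j$. The left side of (1) is then at most

$$\sum_{j=1}^k\big(\Phi_j(m_j)-\Phi_{j+1}(m_j)\big)+o(1).$$

Since $\Phi_{j+1}(m_j)\ge\Phi_{j+1}(m_{j+1})$ for $j<k$, this sum is at most $\Phi_1(m_1)\le S$. □

### C.2 Proof of Theorem 11(a)

Discard the zones with $\pi_j=0$. By Theorem 9 and averaging, we can fix the table interference and a table satisfying (1) such that the event $G=\{\tau_L<\infty\}$ has probability at least $\alpha-o(1)$ over the addresses.

**The clock.** For $0\le a<\ell$ and $0\le r\le\ell$, put

$$\mu(a)=\sum_{i=1}^L\Pr[\tau_{i-1}=a\mid G],\qquad x_r=\sum_{a<r}\mu(a).$$

Thus $x_0=0$ and $x_\ell=L$. Let $\xi_1,\dots,\xi_L$ be uniform on $[0,1)$, independent of each other and of the addresses. If $\tau_{i-1}=a<\ell$, set $y_i=x_a+\xi_i\mu(a)$. Otherwise set $y_i=L$. Conditionally on $G$, the laws of $y_1,\dots,y_L$ add up to Lebesgue measure on $[0,L]$.

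**Truncated waits.** Fix $\beta>0$ and put $M_j=\beta/\sqrt{\pi_j}$. For an address $p$ in zone $j$, define

$$d(y,p)=\int_0^{M_j}\mathbf 1\big[p\notin\mathrm{Dec}(I(y,m))\big]\,dm.$$

Its mean over a random address is

$$f(y)=\sum_j\pi_j\int_0^{M_j}\big(1-u_j(I(y,m))\big)\,dm.$$

**The mean wait is small.** On $G$ we have $\mu(\tau_{i-1})>0$ almost surely, so $I(y_i,x_{\tau_i}-y_i)$ contains $(\tau_{i-1},\tau_i]$. Hence

$$d(y_i,p_i)\le x_{\tau_i}-y_i\le x_{\tau_i}-x_{\tau_{i-1}},$$

and $\sum_id(y_i,p_i)\le L$ on $G$.

Without conditioning, $p_i$ is independent of $p_1,\dots,p_{i-1}$ and of the $\xi$'s, which together determine $y_i$. So $\Delta=\sum_i\big(f(y_i)-d(y_i,p_i)\big)$ is a sum of martingale differences, and

$$\mathbb E\Delta^2\le L\sum_j\pi_jM_j^2\le Lk\beta^2.$$

Since $\mathbb E[\Delta\mid G]\le(\mathbb E\Delta^2/\Pr[G])^{1/2}$, we obtain

$$\int_0^Lf(y)\,dy=\mathbb E\Big[\sum_if(y_i)\ \Big|\ G\Big]\le L+\beta\sqrt{Lk/\alpha}+o(1).\tag{5}$$

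**The mean wait is large.** Apply (1) with $m_j=zM_j$, multiply by $z$, and integrate over $z\in(0,1)$. This yields

$$\sum_j\frac1{M_j^2}\int_0^{M_j}\!\!\int_{\mathbb R}u_j(I(y,m))\,dy\,dm\le\frac S2+o(1).$$

Because $\pi_j=\beta^2/M_j^2$, it follows that

$$\int_0^Lf(y)\,dy\ge L\beta\sum_j\sqrt{\pi_j}-\frac{\beta^2S}2-o(1).\tag{6}$$

Put $Q=\sum_j\sqrt{\pi_j}-\sqrt{k/(\alpha L)}$. There is nothing to prove if $Q\le0$. Otherwise, (5) and (6) give $L\beta Q-L\le\beta^2S/2$ in the limit $W\to\infty$. Choosing $\beta=2/Q$ gives $2S\ge LQ^2$. □

### C.3 Proof of Theorem 11(b)

Merge the list decoders of Theorem 9 for all $L\le B$, by concatenating their hints and taking unions of their lists. This can only decrease completion times. Fix $\varepsilon\in(0,1)$. For large $W$, averaging gives a table interference and a table satisfying (1) such that $\Pr[\tau_L=\infty]<\varepsilon^B$ for every type of length at most $B$.

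Let $f_j(a)$ be the least $r\in(a,\ell]$ with $u_j((a,r])>1-\varepsilon$. Put $f_j(a)=\infty$ if there is none or if $a=\infty$. For a type $(j_1,\dots,j_L)$, set $a_0=0$ and $a_i=f_{j_i}(a_{i-1})$.

With probability at least $\varepsilon^L$, every $p_i$ lies outside $\mathrm{Dec}(\{r\in[\ell]:a_{i-1}<r<a_i\})$. In that case induction and the monotonicity of $\mathrm{Dec}$ give $\tau_i\ge a_i$ for all $i$. Therefore $a_L\le\ell$ for every type of length at most $B$.

Let $a^*(v)$ be the largest value of $a_L$ over the types of length $v$, with $a^*(0)=0$. Appending zone $j$ to a maximizing type shows that $a^*(v+j)\ge f_j(a^*(v))$ whenever $v+j\le B$. In particular $a^*$ is increasing, and

$$u_j\big((a^*(v),a^*(v+j)]\big)>1-\varepsilon\qquad(0\le v\le B-j).$$

Set $x_r=v$ for $r\in(a^*(v-1),a^*(v)]$, and $x_r=B+1$ for $r>a^*(B)$. For $y\in[v,v+1)$ with $0\le v\le B-j$, we then have $I(y,j)=(a^*(v),a^*(v+j)]$. Inequality (1) with $m_j=j$ gives

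$$S+o(1)\ge(1-\varepsilon)\sum_{j=1}^B\frac{B-j+1}{j}=(1-\varepsilon)\big((B+1)H_B-B\big).$$

Let $W\to\infty$ and then $\varepsilon\to0$. □
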